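# Calibrating Smooth Signals When Sampling Is Adaptive

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who corrects a model with field measurements usually chooses each measurement after seeing the earlier ones. Standard confidence intervals pay for this feedback with the square root of the information gain, a factor that can be polynomial in the sample size. Vakili, Scarlett and Javidi asked whether the factor can be removed, and recent lower bounds show that in the worst case it cannot. We answer the question for two standard families of kernels. For Laplacian kernels on arbitrary graphs, we give an estimator whose interval is valid at all times and under every sampling policy. Its radius is at most about twice the fixed-design radius, apart from an iterated logarithm. Regularized least squares does not have this property. As a consequence, a plain optimistic policy attains $\tilde O(\sqrt{T\gamma_T})$ regret in spectral bandits, even with adaptively chosen action sets. For Matérn kernels of smoothness $\nu$ in dimension $d$, we prove a dichotomy. Adaptivity costs at most a logarithmic factor if $d=1$ or $\nu\le1$, and it costs every estimator a polynomial factor otherwise.

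## 1 Introduction

Sensing, recommendation and simulator calibration all require an unknown function to be estimated from few noisy measurements. Smoothness makes this possible, since a measurement at one location is informative about similar locations. If the locations are fixed in advance, the estimation error at a point $v$ is of the order of the posterior standard deviation $\sigma_t(v)$. If they depend on past observations, the standard guarantee weakens to $\sqrt{\gamma_t}\,\sigma_t(v)$, where $\gamma_t$ is the maximum information gain.

Vakili, Scarlett and Javidi (2021) posed the necessity of this factor as an open problem. Lattimore (2023) and Hu and Simchi-Levi (2026) showed that it cannot be removed for all kernels. This paper asks what happens for kernels in common use. We consider Laplacian kernels on graphs and Matérn kernels on the cube.

Our starting point is the analysis of simulator bias by Matsypura, Pan and Wang (2026). They treat the bias as a smooth signal on a similarity graph and split the error at one location into two terms. The first is controlled by the Laplacian energy of the signal. The second is a *scalar* linear form in the noise, so its tail bound involves no dimension. However, the coefficients of that form depend on all the sample counts. Once the counts respond to the data, the form need not be centered.

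We keep this decomposition and change the coefficients. Each observation receives a permanent weight before its value is seen, which makes the noise term a martingale. The difficulty is to choose good weights without knowing where later samples will fall. We show that on every graph a greedy rule attains at least one quarter of the precision of the best weights in hindsight. The reason is that taking the positive part of a signal never increases its Laplacian energy.

Finally, we determine when such a guarantee exists for Matérn kernels. If $d=1$ or $\nu\le1$, polynomially many scalar martingales capture the posterior precision up to logarithms. In every other case, we construct a deterministic sampling policy under which no estimator has error comparable to $\sigma_t$. To our knowledge, both the graph result and this dichotomy are new.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 develops the graph estimator, and Section 5 derives the regret bound. Section 6 treats Matérn kernels. The Appendix contains all proofs.

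## 2 Related Work

### 2.1 Graph-Based Estimation and Bandits

Laplacian penalties are a standard model of smoothness on a graph (Smola and Kondor, 2003; Zhu et al., 2003). Valko et al. (2014) introduced them into bandit problems. Their optimistic algorithm has a regret bound linear in an effective dimension, while their elimination algorithm achieves its square root (see also Kocák et al., 2020).

Thaker et al. (2022) and Matsypura et al. (2026) give confidence radii for Laplacian-regularized least squares that contain no information-gain factor. The latter analysis assumes that the running means remain centered and sub-Gaussian given the weights. This holds for its sampling rule, which ignores the observed costs. In contrast, we allow arbitrary dependence on past observations, and we show that this requires a different estimator.

### 2.2 Confidence Intervals for Kernel Regression

Vakili, Bouziani et al. (2021) prove the fixed-design bound that serves as our benchmark. The adaptive bounds of Abbasi-Yadkori et al. (2011), Chowdhury and Gopalan (2017) and Whitehouse et al. (2023) control the noise in all directions at once, and therefore contain a log-determinant. Lattimore (2023) shows that such a term is necessary in general in continuous time. Hu and Simchi-Levi (2026) obtain a sharp discrete-time lower bound for a kernel constructed for that purpose. These two papers are the closest to ours.

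For Matérn kernels, partitioning and local polynomial methods improve regret bounds (Janz et al., 2020; Lee et al., 2022). We ask for a pointwise comparison with $\sigma_t(v)$ on every realized design.

### 2.3 Adaptive Inference and Online Allocation

Predictable weights are an established way to debias adaptive linear regression (Deshpande et al., 2018; Khamaru et al., 2021), although a loss depending on the dimension is unavoidable for general designs (Lin et al., 2023). Our weight rule follows the pricing principle of online allocation with convex costs (Blum et al., 2011; Huang and Kim, 2015). What we add is that Laplacian structure makes this rule competitive with the full posterior precision.

We borrow three other ideas. The time-uniform bound uses stitching (Howard et al., 2021). The Matérn estimator uses multiscale residual constraints (Davies et al., 2009). The lower bound steers the design by a posterior mean, in the spirit of Lattimore (2023) and Lin et al. (2023).

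## 3 Problem Setup

### 3.1 Adaptive Measurements

Let $f$ be an unknown function on a set $\mathcal X$, such as the difference between real and simulated mean costs. In round $t$ we observe
$$y_t=f(x_t)+\varepsilon_t .$$

**Assumption 1 (Noise and sampling).** For some filtration $(\mathcal F_t)_{t\ge0}$, the location $x_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{\theta\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\theta^2/2}$ for all real $\theta$.

The sampling policy is otherwise arbitrary, and the estimator need not know it.

**Assumption 2 (Smoothness).** We have $\mathcal E(f)\le B^2$ for a known positive semidefinite quadratic form $\mathcal E$ and a known $B$.

In kernel regression, $\mathcal E$ is the squared norm of a reproducing kernel Hilbert space (RKHS). Any regularization parameter is absorbed into $\mathcal E$. The posterior standard deviation has the variational form
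$$\sigma_t(v)=\sup\Big\{|u(v)|:\ \mathcal E(u)+\sum_{s\le t}u(x_s)^2\le1\Big\}.\tag{1}$$
The regularized least-squares estimator $\hat f^{\rm LS}_t$ minimizes $\mathcal E(u)+\sum_{s\le t}(y_s-u(x_s))^2$. For fixed locations, a fixed time and a fixed target, it satisfies
$$|\hat f_t^{\rm LS}(v)-f(v)|\le\big(B+\sqrt{2\log(2/\delta)}\big)\,\sigma_t(v)\tag{2}$$
with probability at least $1-\delta$. Under Assumption 1, the standard bound adds a term of order $\sqrt{\gamma_t}$ to the multiplier, where
$$\gamma_t=\sup_{x_1,\dots,x_t}\ \tfrac12\sum_{s\le t}\log\big(1+\sigma_{s-1}(x_s)^2\big).$$
Our goal is to decide when some estimator recovers (2), up to logarithmic factors, under Assumption 1 alone.

### 3.2 Graph Energies

Sections 4 and 5 use the following structure.

**Assumption 3 (Graph energy).** The set $\mathcal X=V$ is finite and $\mathcal E(u)=u^\top Au$. The matrix $A$ is symmetric and positive semidefinite, its off-diagonal entries are nonpositive, and the negative ones form a connected graph.

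If $L$ is the Laplacian of a connected weighted graph, then $A=\lambda L$ and $A=\lambda L+I$ both qualify for every $\lambda>0$. So do their analogues with the normalized Laplacian. A disconnected graph can be treated one component at a time. With $M_t$ the diagonal matrix of sample counts, we have $\sigma_t(v)^2=[(A+M_t)^{-1}]_{vv}$ for $t\ge1$.

## 4 Estimation using Predictable Weights

### 4.1 The Estimator

Fix a target $v\in V$. Let $G$ be the inverse of the matrix obtained from $A$ by deleting row and column $v$, extended by zeros in that row and column. Define
$$h=e_v-GAe_v,\qquad c=\mathcal E(h),$$
where $e_v$ is a standard basis vector. Then $h(v)=1$, and $Ah$ vanishes off $v$. Write $u_+=\max(u,0)$.

**Lemma 1 (Positivity).** *Under Assumption 3, $G$ exists and has nonnegative entries, $h>0$, and $\mathcal E(u_+)\le\mathcal E(u)$ for every $u$.*

**Algorithm 1: Predictable Calibration at $v$**

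1. Set $z_0=0\in\mathbb R^V$ and $P_0=c$.
2. In round $t$, after seeing $x_t$ and before seeing $y_t$, compute
$$a_t=\frac{\big(h(x_t)-2z_{t-1}(x_t)\big)_+}{1+G(x_t,x_t)},\qquad z_t=z_{t-1}+a_tGe_{x_t},\qquad P_t=P_{t-1}+a_th(x_t).$$
3. Observe $y_t$ and report $\hat f_t(v)=P_t^{-1}\sum_{s\le t}a_sy_s$.

#### 4.1.1 Discussion

- **Meaning of the weights.** For $A=\lambda L$, we have $h\equiv1$ and $c=0$, so the estimate is a weighted average. Think of $a_s$ as a current sent from $x_s$ to $v$. Then $z_t$ is the resulting voltage. A new observation gets little weight when the routes from its location to $v$ are already heavily used.
- **Role of positivity.** Since $G\ge0$, voltages only increase. An observation that was given little weight because its voltage was high therefore still has a high voltage at every later time.
- **Computation.** One initial (pseudo)inversion of $A$ gives the entries of $G$ for all targets. Each round then costs $O(|V|)$ operations per target.

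#### 4.1.2 Analysis

The central fact is deterministic and holds for every sequence of locations.

**Lemma 2 (Competitive precision).** *Under Assumption 3, for every $t\ge1$,*
$$P_t=\mathcal E(h-z_t)+\sum_{s\le t}a_s^2\qquad\text{and}\qquad\frac1{4\sigma_t(v)^2}\le P_t\le\frac1{\sigma_t(v)^2}.$$

**Theorem 1 (Anytime interval on every graph).** *Let Assumptions 1–3 hold. Fix $v\in V$ and $\delta\in(0,1)$, and put*
$$\Lambda_t=\log\frac{2\big(2+\log_2(P_t/P_1)\big)^2}{\delta},\qquad R_t(v)=\frac{B+\sqrt{2.1\,\Lambda_t}}{\sqrt{P_t}}.$$
*With probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$|\hat f_t(v)-f(v)|\ \le\ R_t(v)\ \le\ 2\big(\underbrace{B}_{\text{smoothness}}+\underbrace{\sqrt{2.1\,\Lambda_t}}_{\text{noise}}\big)\,\sigma_t(v).$$
*Moreover, $P_t/P_1\le4\sigma_1(v)^2/\sigma_t(v)^2$. If $A$ is invertible and the kernel $A^{-1}$ has diagonal at most one, then $P_t/P_1\le1+t$.*

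For a normalized kernel, the multiplier is thus $O\big(B+\sqrt{\log(1/\delta)+\log\log(t+2)}\big)$, whatever the size or shape of the graph.

The scale $\sigma_t(v)$ cannot be improved when $B\ge1$, even for a fixed design. Indeed, let $u$ attain (1), and take Gaussian noise. The observation means under $u$ and $-u$ are at Euclidean distance at most two. Under one of these two signals, any estimator errs by at least $\sigma_t(v)$ with probability greater than $0.15$.

### 4.2 Comparison with Regularized Least Squares

Theorem 1 cannot be obtained by a better analysis of the usual estimator.

**Proposition 1 (Failure of least squares).** *Let $A$ be the Laplacian of the unweighted star with center $v$ and $m$ leaves. Let $f=0$, and let the noise be independent standard Gaussian. Sample every vertex once, and then resample each leaf whose observation was negative. At the final time $t\le2m+1$,*
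$$\mathbb P\Big(\hat f_t^{\rm LS}(v)\ge\tfrac1{16}\sqrt m\,\sigma_t(v)\Big)\longrightarrow1\qquad(m\to\infty).$$

Least squares reduces the weight of a negative observation after the fact, because a second sample arrives at the same leaf. These small biases accumulate at the center. On the same data, Algorithm 1 has error $O(\sqrt{\log\log m}\,\sigma_t(v))$ at any fixed confidence level.

## 5 From Confidence Intervals to Regret

Suppose the mean reward of vertex $x$ is $\mu(x)=\mu'(x)+f(x)$, where $\mu'$ is a known and arbitrary simulator prediction. The case $\mu'=0$ is the spectral bandit problem. In round $t$, an adversary who has seen the entire past offers a nonempty set $D_t\subseteq V$.

We run Algorithm 1 for every target, with confidence parameter $\delta/|V|$. Starting from $\hat f_0=0$ and $R_0=B\sigma_0$, we play
$$x_t\in\arg\max_{x\in D_t}\ \mu'(x)+\hat f_{t-1}(x)+R_{t-1}(x).\tag{3}$$

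**Theorem 2 (Regret of optimism).** *Let Assumptions 1–3 hold, with $A$ invertible and the diagonal of $A^{-1}$ at most one. With probability at least $1-\delta$, policy (3) satisfies, for all $T$,*
$$\sum_{t\le T}\Big(\max_{x\in D_t}\mu(x)-\mu(x_t)\Big)\le7\beta_T\sqrt{T\gamma_T},$$
*where*
$$\beta_T=B+\sqrt{2.1\log\frac{2|V|\big(2+\log_2(1+T)\big)^2}{\delta}} .$$

The usual bound for optimistic spectral bandits is of order $(B+\sqrt{\gamma_T})\sqrt{T\gamma_T}$. Theorem 2 replaces the factor $\sqrt{\gamma_T}$ in parentheses by a square root of a logarithm. It needs no phases, no known horizon and no fixed action set. For lower bounds of order $\sqrt{T\gamma_T}$ up to logarithms, see Ma and Scarlett (2026).

## 6 Adaptive Sampling with Matérn Kernels

### 6.1 Setup

Let $\mathcal X=[0,1]^d$. Let $k$ be a Matérn kernel with smoothness $\nu>0$, a fixed length scale and $k(x,x)=1$. We take $\mathcal E(u)=\|u\|^2$, the squared RKHS norm on $\mathbb R^d$. This norm is equivalent to the Sobolev norm of $H^{\nu+d/2}(\mathbb R^d)$ (Wendland, 2005, Corollary 10.13). Working on $\mathbb R^d$ loses nothing, since every RKHS function on $\mathcal X$ has an extension of equal norm.

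In this section and its proofs, $C$ denotes a constant that may change from line to line. It depends only on the kernel and, in Theorem 4, on $\alpha$.

### 6.2 Algorithm

Fix a horizon $T\ge2$. Partition $\mathcal X$ into a grid of $N^d$ cubic cells. Choose $N\ge2T^{1/\nu}$ large enough that every function of norm at most one oscillates by at most $1/T$ on each cell. By Hölder continuity, we can take $N\le CT^C$.

Let $\mathcal Q$ be the family of boxes that are unions of cells, so that $|\mathcal Q|\le N^{2d}$. Let $n_t(Q)$ be the number of samples in $Q$ up to time $t$.

**Algorithm 2: Box Calibration**

1. Set $\beta=\sqrt{2\log(2TN^{2d}/\delta)}$.
2. At time $t$, let $\hat f_t$ be the function $g$ of least norm that satisfies
$$\Big|\sum_{s\le t:\,x_s\in Q}\big(y_s-g(x_s)\big)\Big|\le\beta\sqrt{n_t(Q)}\qquad\text{for all }Q\in\mathcal Q.$$
If there is no such function, set $\hat f_t=0$.

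As in Section 4, the noise enters only through scalar sums with predictable weights.

### 6.3 Guarantees and Lower Bound

**Theorem 3 (Logarithmic cost).** *Suppose $d=1$ or $\nu\le1$. Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$|\hat f_t(v)-f(v)|\le C\big(B+\sqrt{\log(T/\delta)}\big)\sqrt{\log T}\ \sigma_t(v)$$
*simultaneously for all $t\le T$ and all $v\in\mathcal X$.*

**Theorem 4 (Polynomial cost).** *Suppose $d\ge2$ and $\nu>1$. Fix $0<\alpha<\min(1,\nu-1)$, and put $\eta=(6+4\nu+2\nu/\alpha)^{-1}$. Let $v$ be the center of the cube, and let the noise be independent standard Gaussian. For every sufficiently large $T$, there is a deterministic sampling policy such that every estimator $\hat f_T$, even one that knows the policy, satisfies*
$$\sup_{\|f\|\le1}\ \mathbb P_f\Big(|\hat f_T(v)-f(v)|\ge C^{-1}T^{\eta}\sigma_T(v)\Big)\ge0.4 .$$

The two theorems cover every pair $(d,\nu)$, and the dividing line has a geometric explanation.

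- **Rough functions ($\nu\le1$).** Derivatives offer no polynomial gain, so averaging over a single box is nearly optimal.
- **One dimension.** A function with a dominant derivative has boundedly many monotone pieces near the target. Sums over intervals then detect any large error on the design.
- **Smooth functions in higher dimension.** A function can have a large slope and still be small at many sites along a hyperplane. The posterior pools the apparent information about that slope from all sites. Feedback can make each contribution misleading.

**Remark 1 (Scope).** We do not claim that $\eta$ is the best exponent. Theorem 4 also concerns one particular policy, so it gives no regret lower bound for GP-UCB.

## 7 Conclusion

We have shown that adaptive sampling costs only a constant factor and an iterated logarithm for Laplacian-smooth signals on any graph, provided the weight of each observation is fixed before it is seen. For Matérn kernels, the fixed-design width can be recovered up to logarithms exactly when $d=1$ or $\nu\le1$.

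Three questions remain open. The first is the exact exponent in Theorem 4. The second is the correct power of the logarithm for the squared exponential kernel. The third concerns sums such as path costs. Adding our radii gives a valid interval for a sum, but it can be much wider than the posterior standard deviation of that sum.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $u=u_+-u_-$. The two parts have disjoint supports, so $u_+^\top Au_-\le0$. This gives both $\mathcal E(u_+)\le\mathcal E(u)$ and $\mathcal E(|u|)\le\mathcal E(u)$.

Next, observe that if $g\ge0$ and $g(x)=(Ag)(x)=0$, then $g$ vanishes at every neighbor of $x$. Suppose $u(v)=0$ and $\mathcal E(u)=0$. Then $\mathcal E(|u|)=0$, so $A|u|=0$. The observation and connectivity give $u=0$. The deleted matrix is therefore positive definite, and $G$ exists.

The vector $Ge_x$ is the unique minimizer of $\mathcal E(u)-2u(x)$ subject to $u(v)=0$. Replacing $u$ by $|u|$ does not increase this objective, so $Ge_x\ge0$.

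Since $Ae_v\le0$ off $v$, it follows that $h\ge0$. By the observation, a zero of $h$ would propagate along a path to $v$, contradicting $h(v)=1$. ∎

### A.2 Proof of Lemma 2

For every $g$ with $g(v)=0$, the definitions give
$$g^\top Ah=0,\qquad g^\top AGe_x=g(x).\tag{4}$$

**Step 1: The energy identity.** By (4) and the definition of $a_t$,
$$\mathcal E(z_t)-\mathcal E(z_{t-1})+a_t^2=2a_tz_{t-1}(x_t)+a_t^2\big(1+G(x_t,x_t)\big)=a_th(x_t).$$
The last equality also holds when $a_t=0$. Summing gives $P_t=c+\mathcal E(z_t)+\sum_{s\le t}a_s^2$. Since $z_t(v)=0$, we have $c+\mathcal E(z_t)=\mathcal E(h-z_t)$.

**Step 2: The upper bound.** For any $u$, apply (4) to $g=u-u(v)h$. We obtain $u^\top Ah=c\,u(v)$ and $u^\top Az_t=\sum_{s\le t}a_s\big(u(x_s)-u(v)h(x_s)\big)$. Hence
$$P_t\,u(v)=\sum_{s\le t}a_su(x_s)+u^\top A(h-z_t).\tag{5}$$
If $u$ is feasible in (1), Cauchy–Schwarz and Step 1 bound the right side in absolute value by $\sqrt{P_t}$. Also $P_t\ge P_1>0$, because $h>0$. Thus $\sigma_t(v)^2\le1/P_t$.

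**Step 3: The lower bound.** Take $u=(h-2z_t)_+$. Then $u(v)=1$, and Lemma 1 gives
$$\mathcal E(u)\le\mathcal E(h-2z_t)=c+4\mathcal E(z_t).$$
For $s\le t$, we have $z_t\ge z_s$, since $G$ and the weights are nonnegative. Therefore
$$\begin{aligned}h(x_s)-2z_t(x_s)&\le h(x_s)-2z_{s-1}(x_s)-2a_sG(x_s,x_s)\\&\le a_s\big(1+G(x_s,x_s)\big)-2a_sG(x_s,x_s)\le a_s.\end{aligned}$$
So $0\le u(x_s)\le a_s$. By (1),
$$\sigma_t(v)^{-2}\le\mathcal E(u)+\sum_{s\le t}u(x_s)^2\le c+4\mathcal E(z_t)+\sum_{s\le t}a_s^2\le4P_t .\qquad∎$$

### A.3 Proof of Theorem 1

Let $Z_t=\sum_{s\le t}a_s\varepsilon_s$. Applying (5) to $f$ gives
$$P_t\big(\hat f_t(v)-f(v)\big)=Z_t-f^\top A(h-z_t).$$

**Smoothness term.** By Cauchy–Schwarz and Lemma 2, $|f^\top A(h-z_t)|\le B\sqrt{P_t}$.

**Noise term.** For each integer $j\ge0$, put
$$l_j=\log\frac{2(j+1)(j+2)}\delta,\qquad p_j=2^{j+1/2}P_1,\qquad\theta_j=\sqrt{2l_j/p_j}.$$
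These quantities are $\mathcal F_0$-measurable, and the weights are predictable. Hence the processes $\exp\big(\pm\theta_jZ_t-\tfrac12\theta_j^2\sum_{s\le t}a_s^2\big)$ are nonnegative supermartingales starting at one.

By Ville's inequality, the probability that such a process ever reaches $e^{l_j}$ is at most $e^{-l_j}$. We have $\sum_j2e^{-l_j}=\delta$ and $\sum_{s\le t}a_s^2\le P_t$. So with probability at least $1-\delta$, for all $j$ and $t$,
$$|Z_t|\le\frac{l_j}{\theta_j}+\frac{\theta_jP_t}2=\sqrt{2l_jP_t}\cdot\frac{\sqrt{p_j/P_t}+\sqrt{P_t/p_j}}2 .$$
Choose $j=\lfloor\log_2(P_t/P_1)\rfloor$. Then $l_j\le\Lambda_t$. The last fraction is at most $(2^{1/4}+2^{-1/4})/2$, whose square is less than $1.05$. Thus $|Z_t|\le\sqrt{2.1\Lambda_tP_t}$.

Combining the two terms bounds the error by $R_t(v)$. Lemma 2 gives $P_t^{-1/2}\le2\sigma_t(v)$.

**Growth of the precision.** The first bound on $P_t/P_1$ follows from Lemma 2. In the normalized case, $h(x)^2\le(A^{-1})_{xx}\mathcal E(h)\le c$. Using $h$ in (1) gives $P_t\le\sigma_t(v)^{-2}\le c(1+t)$, while $P_1\ge c$. ∎

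### A.4 Proof of Proposition 1

Let leaf $i$ have $n_i\in\{1,2\}$ samples with mean $\bar y_i$, and let $y_0$ be the observation at the center. Minimizing over the value at leaf $i$ leaves the term $w_i(\bar y_i-u(v))^2$, where $w_i=n_i/(n_i+1)$. Consequently, for $m\ge3$,
$$\sigma_t(v)^{-2}=1+\sum_iw_i\le m,\qquad\frac{\hat f_t^{\rm LS}(v)}{\sigma_t(v)}=\sigma_t(v)\Big(y_0+\sum_iw_i\bar y_i\Big).$$
The variables $w_i\bar y_i$ are independent and identically distributed. Each equals $\varepsilon/2$ if the first observation $\varepsilon$ is nonnegative, and $(\varepsilon+\varepsilon')/3$ otherwise, where $\varepsilon'$ is the second observation. Their mean is $1/(6\sqrt{2\pi})>1/16$. The law of large numbers completes the proof. ∎

### A.5 Proof of Theorem 2

The intervals at time zero are valid by (1). By Theorem 1 and a union bound, all later intervals are valid with probability at least $1-\delta$. On this event, (3) bounds the regret in round $t$ by $2R_{t-1}(x_t)\le4\beta_T\sigma_{t-1}(x_t)$.

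We have $\sigma_{t-1}^2\le1$, and $s\le\log(1+s)/\log2$ on $[0,1]$. Hence $\sum_{t\le T}\sigma_{t-1}(x_t)^2\le2\gamma_T/\log2$. By Cauchy–Schwarz, the total regret is at most $4\beta_T\sqrt{2T\gamma_T/\log2}\le7\beta_T\sqrt{T\gamma_T}$. ∎

### A.6 Proof of Theorem 3

Fix $Q\in\mathcal Q$, an integer $1\le n\le T$ and a sign. Apply Ville's inequality as in A.3, with weights $\mathbf 1\{x_s\in Q\}$ and $\theta=\beta/\sqrt n$. Except with probability $e^{-\beta^2/2}$, the signed noise sum in $Q$ is at most $\beta\sqrt n$ at all times with $n_t(Q)=n$.

By a union bound, with probability at least $1-\delta$ the true $f$ is feasible in Algorithm 2 for all $t\le T$. On this event, $\|\hat f_t\|\le B$. The function $u=(\hat f_t-f)/(2B+2\beta)$ then satisfies the hypotheses of Lemma 3 below. Since $\beta\le C\sqrt{\log(T/\delta)}$, the theorem follows. ∎

#### A.6.1 Lemma 3 with Proof

**Lemma 3 (Box sums control point values).** *Suppose $d=1$ or $\nu\le1$, and let $t\le T$. If $\|u\|\le1$ and*
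$$\Big|\sum_{s\le t:\,x_s\in Q}u(x_s)\Big|\le\sqrt{n_t(Q)}\qquad\text{for all }Q\in\mathcal Q,$$
*then $|u(v)|\le C\sqrt{\log T}\,\sigma_t(v)$ for every $v\in\mathcal X$.*

*Proof.* We construct a test function for (1) that agrees with $u$ at $v$.

Let $r=\lceil\nu\rceil-1$, so that either $r=0$ or $d=1$. By Sobolev embedding, $u^{(0)},\dots,u^{(r)}$ are continuous and bounded by $C$. If $\|x-x'\|_\infty\le\ell\le1$, Fourier inversion and Cauchy–Schwarz give
$$|u^{(r)}(x)-u^{(r)}(x')|^2\le C\int_{\mathbb R^d}\frac{\min(1,\ell|\xi|)^2|\xi|^{2r}}{(1+|\xi|^2)^{\nu+d/2}}\,d\xi\le C\ell^{2(\nu-r)}\log(e/\ell).$$
We can thus fix $K=C\sqrt{\log T}$ so that $|u^{(i)}|\le K$ for $i\le r$, and
$$|u^{(r)}(x)-u^{(r)}(x')|\le K\ell^{\nu-r}\quad\text{whenever }\|x-x'\|_\infty\le\ell\text{ and }T^{-1/\nu}\le\ell\le1.\tag{6}$$

**Step 1: A scale at which one derivative dominates.** Set
$$\ell=\max_{0\le i\le r}\Big(\frac{|u^{(i)}(v)|}{3^{r+1-i}K}\Big)^{1/(\nu-i)}\le1,$$
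and let $j$ attain the maximum.

If $\ell<T^{-1/\nu}$, then $|u(v)|\le CK/T$. This suffices, because using $k(\cdot,v)$ in (1) gives $\sigma_t(v)\ge(1+T)^{-1/2}$.

Otherwise, let $I=\{x\in\mathbb R^d:\|x-v\|_\infty\le\ell\}$, and let $I'$ be the concentric cube of half the side length. By Taylor's theorem and (6), $|u|\le CK\ell^\nu$ on $I$. For the same reasons, every $x\in I$ satisfies
$$|u^{(j)}(x)-u^{(j)}(v)|\le K\ell^{\nu-j}\Big(1+\sum_{i=j+1}^r3^{r+1-i}\Big)\le\tfrac12|u^{(j)}(v)|.\tag{7}$$
So $u^{(j)}$ has one strict sign on $I$, and its magnitude varies by a factor of at most three.

**Step 2: The design norm of $u$ is small near $v$.** We claim that
$$\sum_{s\le t:\,x_s\in I'}u(x_s)^2\le C\log T.\tag{8}$$

Suppose $j=0$. The cells meeting $I'$ form a box $Q\in\mathcal Q$, and $Q\subseteq I$ because $1/N\le\ell/2$. By (7) and the hypothesis, $n_t(Q)u(v)^2\le4$. The sum in (8) is therefore at most nine.

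Suppose $j\ge1$, so that $d=1$. By Rolle's theorem, $u$ has at most $j$ zeros in $I$, and $u'$ has at most $j-1$. Thus $I$ splits into at most $2j$ intervals on each of which $u$ is monotone and does not change sign.

Fix one such interval and a level $\tau\in\{2/T,4/T,8/T,\dots\}$. Its points in $\mathcal X$ with $\tau\le|u|<2\tau$ form an interval. If this is nonempty, let $Q\in\mathcal Q$ be the union of the cells meeting it. On $Q$, the function $u$ has one sign and $|u|\ge\tau-1/T\ge\tau/2$. The hypothesis gives $n_t(Q)\tau^2\le4$, so these points contribute at most $16$.

Since $|u|\le C$, at most $C\log T$ levels occur. Points with $|u|<2/T$ contribute at most $4/T$ in total. This proves (8).

**Step 3: A polynomial dominated by $u$.** We claim that some polynomial $q$ of degree at most $j$ satisfies
$$q(v)=u(v),\qquad|q|\le(2j+3)|u|\quad\text{on }I.\tag{9}$$
For $j=0$, take $q\equiv u(v)$.

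For $j\ge1$, the polynomials with $q(v)=u(v)$ form a $j$-dimensional affine space. Each $x\in I\setminus\{v\}$ imposes a closed convex constraint on this space, and any $j$ distinct points give a compact intersection. By Helly's theorem, it is enough to satisfy the constraints at any $j+1$ distinct points $\xi_0,\dots,\xi_j\in I\setminus\{v\}$.

Put $\omega_i=\prod_{l\ne i}(\xi_i-\xi_l)$. The divided difference of $u$ at these points is $D=\sum_iu(\xi_i)/\omega_i$. Choose $i$ with $|u(\xi_i)/\omega_i|\ge|D|/(j+1)$. Let $q$ interpolate $u$ at $v$ and at the points $\xi_l$ with $l\ne i$, and let $D'$ be its coefficient of degree $j$.

By the mean value theorem for divided differences, both $D$ and $D'$ are values of $u^{(j)}/j!$ on $I$. Hence (7) gives $|D-D'|\le2|D|$. Taking the divided difference of $u-q$ at $\xi_0,\dots,\xi_j$ yields
$$|u(\xi_i)-q(\xi_i)|=|\omega_i|\,|D-D'|\le2(j+1)|u(\xi_i)|.$$
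All $j+1$ constraints therefore hold, which proves (9).

**Step 4: Cutting off.** Fix a smooth function $0\le\chi\le1$, supported in $[-\frac12,\frac12]^d$, with $\chi(0)=1$. Let $w(x)=q(x)\chi((x-v)/\ell)$. A change of variables in the Fourier form of the Sobolev norm shows that, for every $g\in H^{\nu+d/2}$,
$$\|g(\cdot/\ell)\|\le C\ell^{-\nu}\|g\|\qquad(0<\ell\le1).\tag{10}$$
By (9), the polynomial $q(v+\ell\,\cdot)$ is bounded by $CK\ell^\nu$ on $[-1,1]^d$. Its degree is bounded, so its coefficients are also at most $CK\ell^\nu$ in magnitude. Thus (10) gives $\|w\|\le CK$.

By (8) and (9), $\sum_{s\le t}w(x_s)^2\le C\log T$. Since $w(v)=u(v)$, the lemma follows from (1). ∎

### A.7 Proof of Theorem 4

**Step 1: The alternatives.** For a large integer $m$, put
$$\ell=m^{-1/(2\alpha)},\qquad\kappa=\frac{(\ell/m)^\nu}m,\qquad p_i=v-\ell e_2+(i-1)\frac\ell m\,e_1\quad(1\le i\le m).$$
For large $m$, we have $\ell\le1/4$ and $\kappa\le\ell/(4m)$.

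Fix a smooth $\psi$ that equals one on the closed ball of radius $1/4$ and is supported in the open ball of radius $1/2$. Let $\psi_i(x)=\psi(m(x-p_i)/\ell)$. These functions have disjoint supports, and all vanish at $v$. Let $\varphi(x)$ be $\langle x-p_1,e_2\rangle$ multiplied by a fixed smooth, compactly supported function equal to one on $\mathcal X$. For $\tau\in\{\pm1\}^m$, define
$$f_\tau=b\Big(\kappa\sum_i\tau_i\psi_i-\varphi\Big).$$
By (10), $\|f_\tau\|\le Cb\big(\kappa m(m/\ell)^\nu+1\big)=2Cb$. Fix $b\in(0,1]$, independent of $m$, so that this is at most one. Note that $f_\tau(v)=-b\ell$.

Put $\theta=b\kappa$ and $n=\lfloor\theta^{-2}\rfloor$. Then $mn\le b^{-2}m^{3+2\nu+\nu/\alpha}$. We choose $m=\lfloor(b^2T)^{2\eta}\rfloor$, which ensures $mn\le T$.

**Step 2: The policy.** Visit the sites $i=1,\dots,m$ in order. At each site, set $S_0=0$. For $s=1,\dots,n$, let $\pi_s=\tanh(\theta S_{s-1})$, query $p_i+\kappa\pi_se_2$, observe $y$, and update
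$$S_s=S_{s-1}+y+\theta\pi_s .$$
Spend all remaining rounds at $p_1-\ell e_1$, where every $f_\tau$ vanishes. All queries lie in $\mathcal X$, and the policy does not depend on $\tau$.

Let $\mathbb P_0$ be the law of the data under $f=0$. Let $\mathbb P_1$ be their law under $f_\tau$ with $\tau$ uniformly random.

**Step 3: The two laws are close.** Under $f_\tau$, a query at site $i$ has mean $\zeta=\theta(\tau_i-\pi_s)$. Given $\tau$, the increments of $S$ are therefore independent with law $\mathcal N(\theta\tau_i,1)$. The likelihood ratio of $\tau_i=1$ against $\tau_i=-1$ before query $s$ is $\exp(2\theta S_{s-1})$. Hence $\pi_s$ is the posterior mean of $\tau_i$.

Under $\mathbb P_1$ and given the past, the next observation is thus a mixture of laws $\mathcal N(\zeta,1)$ with
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2\le\theta^2,\qquad|\zeta|\le2\theta\le1.$$
Let $\zeta'$ be an independent copy of $\zeta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the $\chi^2$ divergence of this mixture from $\mathcal N(0,1)$ is
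$$\mathbb Ee^{\zeta\zeta'}-1\le(\mathbb E\zeta)^2+(\mathbb E\zeta^2)^2\le\theta^4 .$$
Kullback–Leibler divergence is at most $\chi^2$ divergence. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le mn\theta^4\le m\theta^2\le1/m .$$
By Pinsker's inequality, the total variation distance is at most $0.1$ for large $m$.

**Step 4: The queries spread out at many sites.** Let $U_i=n^{-1}\sum_s(\pi_s-\bar\pi)^2$ be the empirical variance of the values $\pi_s$ at site $i$. Under $\mathbb P_1$, the $U_i$ are independent and identically distributed.

As $m\to\infty$, we have $n\to\infty$ and $n\theta^2\to1$. By Donsker's theorem and the continuous mapping theorem, $U_i$ converges in law to the variance over $s\in[0,1]$ of the function $\tanh(\tau_is+W_s)$, where $W$ is Brownian motion. This function is almost surely nonconstant, so the limit is almost surely positive.

Hence there is an absolute constant $c_0>0$ with $\mathbb P_1(U_i\ge c_0)\ge1/2$ for large $m$. Let $E$ be the event that $U_i\ge c_0$ at $m/4$ or more sites. This event depends only on the data. By Hoeffding's inequality, $\mathbb P_1(E)\ge0.9$ for large $m$.

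**Step 5: On $E$, the posterior standard deviation is small.** Let $u$ be feasible in (1) at time $T$. Since $1+\alpha<\nu$, Sobolev embedding shows that $\nabla u$ is bounded by $C$ and is $\alpha$-Hölder with constant $C$.

On $E$, some site $i$ has $U_i\ge c_0$ and contributes at most $4/m$ to $\sum_su(x_s)^2$. At that site,
$$u(p_i+\kappa\pi_se_2)=u(p_i)+\kappa\pi_s\,\partial_2u(p_i)+O(\kappa^{1+\alpha}).$$
Subtracting the average over $s$ does not increase Euclidean norms. Therefore
$$\kappa\sqrt{c_0n}\,|\partial_2u(p_i)|\le\frac2{\sqrt m}+C\kappa^{1+\alpha}\sqrt n .$$
We have $\kappa\sqrt n\ge1/2$ and $\kappa^\alpha\le\ell^\alpha=m^{-1/2}$, so $|\partial_2u(p_i)|\le C/\sqrt m$. The segment from $p_1$ to $v$ lies within distance $2\ell$ of $p_i$. Hölder continuity thus gives $|\partial_2u|\le C/\sqrt m$ along the whole segment.

At least one query at site $1$ has $|u|\le n^{-1/2}$. Hence $|u(p_1)|\le n^{-1/2}+C\kappa\le C\ell/m$. Integrating along the segment gives $|u(v)|\le C\ell/\sqrt m$. We conclude that
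$$\sigma_T(v)\le C\ell/\sqrt m\qquad\text{on }E.\tag{11}$$

**Step 6: Conclusion.** For any estimator, let $F$ be the event $|\hat f_T(v)|\ge b\ell/2$. Its error is at least $b\ell/2$ on $F$ when $f=0$, and on the complement $F^c$ when $f=f_\tau$. By Steps 3 and 4,
$$\mathbb P_0(F\cap E)+\mathbb P_1(F^c\cap E)\ge\mathbb P_1(E)-0.1\ge0.8 .$$
So under $f=0$ or under some $f_\tau$, with probability at least $0.4$, the event $E$ holds and the error is at least $b\ell/2$. By (11), this error is at least $C^{-1}\sqrt m\,\sigma_T(v)$. Finally, $\sqrt m\ge C^{-1}T^\eta$ for large $T$. ∎
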